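# Convexity and convergence in buffered probability minimization: a short proof by homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar and Uryasev recast the minimization of buffered probability of exceedance, for convex stochastic programs with finitely many scenarios, as a convex problem suited to progressive hedging. We give a short proof of their reformulation and existence theorem, based on one growth estimate for a positively homogeneous function. It assumes only feasibility, bounded cost level sets, and that no feasible policy meets the threshold in every scenario. Their convergence theorem needs two further conditions, as counterexamples show: some feasible policy must have expected cost below the threshold, and a multiplier must exist. With these we prove it directly. We also show that, if the multiplier condition alone is dropped, the primal iterates still approach the solution set.

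**Keywords** Convex stochastic programming · Buffered probability of exceedance · Perspective functions · Progressive hedging algorithm

**Mathematics Subject Classification** 90C15 · 90C25

## 1 Introduction

When an uncertain cost $X$ has to be kept under a threshold $\tau$, the obvious quantity to minimize is the probability that $X>\tau$. As a function of the decisions, however, that probability is generally neither continuous nor convex. A more tractable substitute, introduced for $\tau=0$ in [8] and developed in [3,4], is built from the conditional value-at-risk [9],

$$\mathrm{CVaR}_\alpha(X)=\min_{t\in\mathbb R}\Big\{t+\frac1{1-\alpha}E\max\{0,X-t\}\Big\},\qquad 0<\alpha<1. \tag{1.1}$$

For $X$ with finitely many values, this increases continuously with $\alpha$ from $EX$ to $\max X$, strictly so until the maximum is reached. The *buffered probability of exceedance* $\mathrm{bPOE}_\tau(X)$ is $0$ if $\tau\ge\max X$. Otherwise it is $1$ if $\tau\le EX$, and it is $1-\alpha$ for the $\alpha$ with $\mathrm{CVaR}_\alpha(X)=\tau$ if $\tau>EX$.

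The progressive hedging algorithm of Rockafellar and Wets [11] was designed for expected costs and was extended to CVaR objectives in [7]. Rockafellar and Uryasev [10] brought bPOE within its reach through a change of variables from [3], which involves a scale factor $\lambda>0$. Their Theorem 1 says that the transformed problem extends across $\lambda=0$ to a closed convex problem having a solution. Their Theorem 2 says that the algorithm converges to a solution with $\lambda>0$.

Our aim is a shorter route to these results. The proof in [10] constructs the extension from limits of sequences approaching $\lambda=0$, identifies those limits by recession theory, and refers to [11] for convergence. Here the extended cost is written at the outset as $\max\{0,1+p\}$, with $p$ a supremum of linear functions. Closedness and convexity are then immediate. Existence reduces to the fact that a lower semicontinuous function which is positive on the unit sphere is bounded away from zero there. One hypothesis of [10], infeasibility of the zero policy, is never needed.

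Theorem 1 of [10] is obtained in full. Theorem 2 of [10] cannot be, because it is false under its listed hypotheses. Some feasible policy must have cost below $\tau$ *in expectation*, and not merely in one scenario. Also, the existence of a multiplier, which is required in the background discussion [10, Sect. 2], is not implied by those hypotheses. We prove the theorem with these two amendments and show that neither can be omitted.

Several ingredients are classical. The representation of a perspective function by linear minorants is [5, Corollary 13.5.1]; see also [2]. The distance-decreasing argument for convergence is that of the proximal point method [6], as used in [11,13]. Both are proved below, as is the minimization formula for bPOE from [3,4]. The simplification lies in organizing the proof around the estimate (3.5).

Section 2 sets up the background, and Sect. 3 contains the proofs of the two theorems. The counterexamples are in Sect. 4. Section 5 is a supplement, not used elsewhere, on what survives when there is no multiplier.

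## 2 Background on policies and perspective functions

Let $\Xi$ be a finite set of scenarios $\xi=(\xi_1,\dots,\xi_N)$ with positive probabilities. The policies $x:\Xi\to\mathbb R^n$ form a Euclidean space under $\langle x,x'\rangle=E_\xi[x(\xi)\cdot x'(\xi)]$. Let $\mathcal N$ be the subspace of *nonanticipative* policies, those whose $k$th-stage component depends only on $\xi_1,\dots,\xi_{k-1}$, and let $\mathcal M=\mathcal N^\perp$.

Each scenario has a nonempty closed convex set $C(\xi)\subset\mathbb R^n$ and a finite convex cost $f(\cdot,\xi)$ on $\mathbb R^n$. Write $\mathcal C$ for the set of policies with $x(\xi)\in C(\xi)$ for all $\xi$, and $X_f(x)$ for the random variable $\xi\mapsto f(x(\xi),\xi)$. The problem is to

$$\text{minimize } \mathrm{bPOE}_\tau(X_f(x))\ \text{ over } x\in\mathcal C\cap\mathcal N. \tag{2.1}$$

Its link with expectations is the formula

$$\mathrm{bPOE}_\tau(X)=\inf_{\lambda>0}E\max\{0,1+\lambda(X-\tau)\}\quad\text{when }\tau<\max X, \tag{2.2}$$

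in which the infimum is attained if it is less than $1$.

To verify this, take $\alpha\in(0,1)$. The inequality $\mathrm{bPOE}_\tau(X)\le1-\alpha$ is equivalent to $\mathrm{CVaR}_\alpha(X)\le\tau$, hence by (1.1) to having $E\max\{0,X-t\}\le(1-\alpha)(\tau-t)$ for some $t$. Any such $t$ is below $\tau$, since otherwise $X\le t=\tau$. With $\lambda=1/(\tau-t)$, the condition says that the expectation in (2.2) is at most $1-\alpha$ for some $\lambda>0$. Both sides of (2.2) lie in $[0,1]$, as is seen for the right side by letting $\lambda\searrow0$. Equality and attainment follow.

Next, let $\varphi$ be a lower semicontinuous (lsc) proper convex function on $\mathbb R^n$. Its *recession function* is

$$\varphi0^+(y)=\sup\big\{[\varphi(x+ty)-\varphi(x)]/t\ \big|\ x\in\operatorname{dom}\varphi,\ t>0\big\}.$$

For the indicator $\delta_C$ of a closed convex set, this is the indicator of the recession cone $0^+C=\{y\mid C+ty\subset C\text{ for all }t>0\}$. The *perspective* of $\varphi$ is

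$$\varphi^\sharp(\lambda,y)=\begin{cases}\lambda\varphi(y/\lambda)&\text{if }\lambda>0,\\ \varphi0^+(y)&\text{if }\lambda=0,\\ \infty&\text{if }\lambda<0.\end{cases}$$

We use the basic fact that $\varphi$ is the supremum of its affine minorants [5, Theorem 12.1].

**Lemma** *Let $A$ be the set of pairs $(b,v)$ with $b+v\cdot x\le\varphi(x)$ for all $x$. Then*

$$\varphi^\sharp(\lambda,y)=\sup_{(b,v)\in A}\{b\lambda+v\cdot y\}\quad\text{for all }(\lambda,y). \tag{2.3}$$

*In particular, $\varphi^\sharp$ is lsc and sublinear, and it vanishes at the origin.*

**Proof** For $\lambda>0$ this is the fact just quoted. For $\lambda<0$ it holds because $b$ can be lowered at will. For $\lambda=0$, let $\sigma=\sup_Av\cdot y$ and take $x\in\operatorname{dom}\varphi$, $t>0$ and $(b,v)\in A$. Then

$$b+v\cdot(x+ty)\le\varphi(x)+t\sigma,\qquad b+v\cdot(x+ty)\le\varphi(x)+t\,\varphi0^+(y).$$

Taking the supremum over $A$ in the first inequality gives $\varphi0^+(y)\le\sigma$. Dividing the second by $t\to\infty$ gives $\sigma\le\varphi0^+(y)$. □

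## 3 Convex reformulation and progressive hedging

The following conditions will be in force throughout.

- **(A1)** Every $x\in\mathcal C\cap\mathcal N$ has $\max X_f(x)>\tau$.
- **(A2)** $\mathcal C\cap\mathcal N\neq\emptyset$.
- **(A3)** The sets $\{x\in C(\xi)\mid f(x,\xi)\le\beta\}$ are bounded for all $\xi\in\Xi$ and $\beta\in\mathbb R$.

Conditions (A1) and (A3) are (3.4) and (3.16) of [10]. Condition (A2) is weaker than (3.5) of [10], which asks for a feasible policy with cost below $\tau$ in some scenario. Where stated, we also assume:

- **(A4)** Some $x\in\mathcal C\cap\mathcal N$ has $E[X_f(x)]<\tau$.

By (A1) and the definition of bPOE, (A4) holds exactly when the infimum in (2.1) is less than $1$. If it fails, every feasible policy is optimal.

Substituting $y=\lambda x$ in (2.2) leads to the first of two problems.

**Problem Reformulation 1** ([10, (3.15)])

$$\text{minimize } E_\xi\max\{0,\,1+\lambda(f(y(\xi)/\lambda,\xi)-\tau)\}\ \text{ over }\lambda>0,\ \ y/\lambda\in\mathcal C\cap\mathcal N. \tag{3.1}$$

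The extension to all real $\lambda$ in [10] uses the sets and functions

$$K(\xi)=\{(\lambda,y)\mid\lambda>0,\ y\in\lambda C(\xi)\}\cup\{(0,y)\mid y\in0^+C(\xi)\}, \tag{3.2}$$

$$h(\cdot,\xi)=\max\{0,\,1+(f(\cdot,\xi)-\tau)^\sharp\},\qquad \bar h(\cdot,\xi)=h(\cdot,\xi)+\delta_{K(\xi)}. \tag{3.3}$$

Consider extended policies $z(\xi)=(\lambda(\xi),y(\xi))$, again with the expectational inner product. Let $\widetilde{\mathcal N}=\mathbb R\times\mathcal N$ be the subspace where $\lambda$ is constant and $y\in\mathcal N$. Its orthogonal complement $\widetilde{\mathcal M}$ consists of the pairs $u=(\theta,w)$ with $E\theta=0$ and $w\in\mathcal M$. The projections onto these subspaces are $P_{\widetilde{\mathcal N}}$ and $P_{\widetilde{\mathcal M}}$.

**Problem Reformulation 2** ([10, (3.22)])

$$\text{minimize }\ \mathcal H(z)=E_\xi[\bar h(z(\xi),\xi)]\ \text{ over } z\in\widetilde{\mathcal N}. \tag{3.4}$$

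By the definition of $\bar h$, this is the same as minimizing the expectation of $h$ over $\widetilde{\mathcal N}$ subject to $z(\xi)\in K(\xi)$ for all $\xi$, which is [10, (3.20)]. Denote its optimal value by $\mu$ and its solution set by $S$.

**Theorem 1** *Assume* (A1)–(A3).

(a) *The sets $K(\xi)$ are closed convex cones, and the functions $\bar h(\cdot,\xi)$ are lsc, proper and convex.*

(b) *The set $S$ is nonempty and compact. Moreover, for some $c>0$,*

$$\mathcal H(z)+\|P_{\widetilde{\mathcal M}}z\|\ge c\|z\|\quad\text{for all }z. \tag{3.5}$$

(c) *Problems* (2.1), (3.1) *and* (3.4) *have the same infimum. The solutions of* (3.1) *are the points $(\lambda,y)\in S$ with $\lambda>0$, and for each of them $y/\lambda$ solves* (2.1). *The only other possible point of $S$ is the origin, which belongs to $S$ exactly when* (A4) *fails. Under* (A4), *every solution of* (2.1) *arises from a point of $S$.*

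**Proof** (a) By (3.2), $\delta_{K(\xi)}=\delta_{C(\xi)}^\sharp$. The Lemma therefore makes $K(\xi)$ a closed convex cone. It also shows that

$$\bar h=\max\{0,1+p\},\quad\text{where }\ p(\cdot,\xi)=(f(\cdot,\xi)-\tau)^\sharp+\delta_{C(\xi)}^\sharp \tag{3.6}$$

is lsc and sublinear and vanishes at the origin. This proves (a) and gives $\mathcal H(0)=1$.

(b) First observe that

$$p(0,y,\xi)>0\quad\text{when }y\ne0. \tag{3.7}$$

Otherwise sublinearity would give $p(1,x+ty,\xi)\le p(1,x,\xi)$ for $x\in C(\xi)$ and all $t>0$, placing a ray inside one of the sets in (A3). Now let

$$\Phi(z)=E_\xi\max\{0,p(z(\xi),\xi)\}+\|P_{\widetilde{\mathcal M}}z\|.$$

If $\Phi(z)=0$, then $z=(\lambda,y)\in\widetilde{\mathcal N}$ and $p(\lambda,y(\xi),\xi)\le0$ for every $\xi$. In particular $\lambda\ge0$. If $\lambda>0$, the policy $y/\lambda$ violates (A1). Hence $\lambda=0$, and then $y=0$ by (3.7).

Thus $\Phi$ is positive on the unit sphere. Being lsc, it has a lower bound $c>0$ there, and homogeneity gives $\Phi(z)\ge c\|z\|$ everywhere. This implies (3.5). On $\widetilde{\mathcal N}$ the proper lsc function $\mathcal H$ therefore has compact level sets, which proves (b).

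(c) Let $(\lambda,y)\in\widetilde{\mathcal N}$. For $\lambda>0$, problems (3.1) and (3.4) have the same feasible points and objective values. By (A1) and (2.2), their common infimum over this region is the infimum in (2.1), which is at most $1$. For $\lambda\le0$, (3.7) shows that $\mathcal H(\lambda,y)>1$, except at the origin, where the value is $1$.

So the three infima agree, the solutions of (3.1) are as described, and the origin is optimal exactly when $\mu=1$, that is, when (A4) fails. If $(\lambda,y)\in S$ with $\lambda>0$, then $\mathrm{bPOE}_\tau(X_f(y/\lambda))\le\mathcal H(\lambda,y)=\mu$, so $y/\lambda$ solves (2.1). Conversely, if $x$ solves (2.1) and $\mu<1$, attainment in (2.2) supplies $\lambda>0$ with $(\lambda,\lambda x)\in S$. □

Problem (3.4) is now in the form that progressive hedging requires.

**Progressive hedging algorithm, bPOE version** *Fix $r>0$. From $z^\nu=(\lambda^\nu,y^\nu)\in\widetilde{\mathcal N}$ and $u^\nu=(\theta^\nu,w^\nu)\in\widetilde{\mathcal M}$, for $\nu=0,1,\dots$, proceed as follows.*

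(a) *For each scenario, compute*

$$\hat z^\nu(\xi)=\operatorname*{argmin}_{\zeta\in K(\xi)}\Big\{h(\zeta,\xi)+u^\nu(\xi)\cdot\zeta+\frac r2\|\zeta-z^\nu(\xi)\|^2\Big\}.$$

(b) *Set $z^{\nu+1}=P_{\widetilde{\mathcal N}}\hat z^\nu$ and $u^{\nu+1}=u^\nu+rP_{\widetilde{\mathcal M}}\hat z^\nu$.*

The minimizers exist and are unique by Theorem 1(a). The $\theta$-update is printed in [10, (3.36)] with the opposite sign. We treat that as a misprint, since it disagrees with the general rule [10, (2.15)] being specialized.

Call $(\bar z,\bar u)\in\widetilde{\mathcal N}\times\widetilde{\mathcal M}$ an *optimal pair*, and $\bar u$ a *multiplier*, if $-\bar u\in\partial\mathcal H(\bar z)$. The subgradient inequality then gives $\bar z\in S$.

**Theorem 2** *Assume* (A1)–(A3). *For any $r>0$ and any starting pair, $(z^\nu,u^\nu)$ converges if and only if a multiplier exists, and its limit is then an optimal pair. Under* (A4), *the limit $(\bar\lambda,\bar y)$ of $z^\nu$ has $\bar\lambda>0$, and $\bar y/\bar\lambda$ solves* (2.1).

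*A multiplier exists if $\mathcal N\cap\operatorname{ri}\mathcal C\neq\emptyset$, or if every $C(\xi)$ is polyhedral.*

**Proof** Dividing $\mathcal H$ and $u^\nu$ by $r$, we may take $r=1$. Put

$$a^\nu=z^{\nu+1}-z^\nu\in\widetilde{\mathcal N},\qquad b^\nu=u^{\nu+1}-u^\nu\in\widetilde{\mathcal M},\qquad s^\nu=z^\nu+u^\nu,$$

and $d^\nu=a^\nu+b^\nu=s^{\nu+1}-s^\nu$. Step (b) and the optimality condition for step (a) read

$$\hat z^\nu=z^{\nu+1}+b^\nu,\qquad -a^\nu-u^{\nu+1}\in\partial\mathcal H(\hat z^\nu). \tag{3.8}$$

Since $\partial\mathcal H$ has closed graph, (3.8) shows that whenever $d^\nu\to0$, every cluster point of $(z^\nu,u^\nu)$ is an optimal pair. This proves the "only if" assertion.

Conversely, let $(\bar z,\bar u)$ be any optimal pair and $\bar s=\bar z+\bar u$. Monotonicity of $\partial\mathcal H$ and orthogonality of the subspaces give

$$0\ge\langle a^\nu+u^{\nu+1}-\bar u,\ z^{\nu+1}+b^\nu-\bar z\rangle=\langle d^\nu,s^{\nu+1}-\bar s\rangle.$$

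Consequently

$$\|s^{\nu+1}-\bar s\|^2+\|d^\nu\|^2\le\|s^\nu-\bar s\|^2. \tag{3.9}$$

Hence $s^\nu$ is bounded and $d^\nu\to0$, so some subsequence converges to an optimal pair. Using that pair in (3.9) shows that the whole sequence converges to it. The assertion under (A4) is Theorem 1(c).

For the last assertion we use the sum rule [5, Theorem 23.8]: the subdifferential of a sum of proper convex functions is the sum of their subdifferentials if the relative interiors of their domains have a common point, where for polyhedral summands the domain itself may be used. Apply it at $\bar z\in S$ to the three summands

$$E_\xi[h(z(\xi),\xi)],\qquad \delta_{\prod_\xi K(\xi)}(z),\qquad \delta_{\widetilde{\mathcal N}}(z).$$

The first is finite near $(1,x)$ for every policy $x$. If $x\in\mathcal N\cap\operatorname{ri}\mathcal C$, then $(1,x(\xi))\in\operatorname{ri}K(\xi)$, because the sections of $K(\xi)$ for $\lambda>0$ are $\lambda C(\xi)$. If instead $C(\xi)=\{x\mid Bx\le q\}$, then $K(\xi)=\{(\lambda,y)\mid\lambda\ge0,\ By\le\lambda q\}$ is polyhedral, and any feasible $x$ will do. In both cases the rule gives $0\in\partial\mathcal H(\bar z)+\widetilde{\mathcal M}$. □

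## 4 Counterexamples in the one-stage case

Both examples have $N=1$, $\tau=0$, and two equally likely scenarios, labeled $+$ and $-$. Thus $\mathcal N$ consists of the constant policies and $\mathcal M$ of those with mean zero. Both satisfy all the hypotheses (3.4), (3.5), (3.16), (3.17) of [10], and neither depends on the sign chosen in the $\theta$-update.

**Example 1: the scale factor can stay at zero.** Let $n=1$, $C(\pm)=\{1\}$, $f(\cdot,+)=3$ and $f(\cdot,-)=-1$. Then (A4) fails. Start from $z^0=0$, $w^0=0$ and $\theta^0(\pm)=\mp1$. On $K(\pm)=\{(\lambda,\lambda)\mid\lambda\ge0\}$, the subproblem objectives are

$$1+2\lambda+r\lambda^2\qquad\text{and}\qquad\max\{1,\lambda\}+r\lambda^2.$$

Both are minimized at $\lambda=0$. The algorithm never moves, and its limit does not have $\lambda>0$.

**Example 2: the multipliers can fail to converge.** Let $n=2$, and let $C(\pm)$ be the closed unit discs centered at $(1,\pm1)$. Take $f(x,+)=(1,0)\cdot x$ and $f(x,-)=-3$. The only feasible point is $\bar x=(1,0)$, where the costs are $1$ and $-3$, so (A4) holds as well.

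Suppose, as [10, Theorem 2] would have it, that $(\lambda^\nu,y^\nu,w^\nu)\to(\lambda,\lambda\bar x,w)$ with $\lambda>0$. The $w$-update forces $\hat y^\nu(\pm)\to\lambda\bar x$. The numbers $\hat\lambda^\nu(\pm)$ are nonnegative with convergent average, hence bounded. Any cluster value $\ell$ has $(\ell,\lambda\bar x)\in K(\pm)$. Since each disc meets the horizontal axis only at $\bar x$, this means $\ell=\lambda$. Therefore $\hat x^\nu(\pm)=\hat y^\nu(\pm)/\hat\lambda^\nu(\pm)\to\bar x$.

With its first argument fixed at $\hat\lambda^\nu(\pm)$, the function $h(\cdot,\pm)$ is affine in $y$ on $\hat\lambda^\nu(\pm)C(\pm)$, with slopes $g(+)=(1,0)$ and $g(-)=(0,0)$. Optimality in step (a) gives

$$\big[g(\pm)+w^\nu(\pm)+r(\hat y^\nu(\pm)-y^\nu)\big]\cdot\big(x-\hat x^\nu(\pm)\big)\ge0\quad\text{for all }x\in C(\pm).$$

In the limit, $-g(\pm)-w(\pm)$ is normal to $C(\pm)$ at $\bar x$ and is therefore vertical. The first coordinates of $w(+)$ and $w(-)$ are then $-1$ and $0$, contradicting $Ew=0$.

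## 5 Primal behavior in the absence of multipliers

Example 2 raises the question of whether the algorithm still solves the problem when no multiplier exists. Progressive hedging is a case of Douglas–Rachford splitting. For that method, Ryu, Liu and Yin [12] show under strong duality that averaged objective values converge to the optimal value, but they leave open the convergence of the primal iterates when there is no dual solution. The convergence theorem of Bauschke and Moursi [1] covers infeasible problems, but for feasible ones it presupposes a multiplier.

The estimate (3.5) yields the following result. Inequality (5.1) and the averaging in Step 1 of its proof follow [12, Lemmas 4 and 5]. We have not seen the argument of Step 2 elsewhere.

**Theorem 3** *Assume* (A1)–(A3). *For any $r>0$ and any starting pair,*

$$\operatorname{dist}(z^\nu,S)\to0\qquad\text{and}\qquad\mathcal H(\hat z^\nu)\to\mu.$$

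*Under* (A4), *$\liminf\lambda^\nu>0$, and the policies $y^\nu/\lambda^\nu$, defined for large $\nu$, are bounded and have only solutions of* (2.1) *as cluster points.*

**Proof** Keep the notation of the proof of Theorem 2. The rescaling to $r=1$ preserves (3.5) with a different $c$. From (3.5) and lower semicontinuity we have:

$(*)$ If $P_{\widetilde{\mathcal M}}\zeta^\nu\to0$ and $\limsup\mathcal H(\zeta^\nu)\le\mu$, then $\zeta^\nu$ is bounded, its cluster points lie in $S$, and $\mathcal H(\zeta^\nu)\to\mu$.

Fix $\bar z\in S$. The subgradient inequality from (3.8), tested at $\bar z$, and monotonicity between consecutive iterations give

$$\mathcal H(\hat z^k)+\langle d^k,s^{k+1}-\bar z\rangle\le\mu, \tag{5.1}$$

$$\|d^k\|^2+\|d^k-d^{k-1}\|^2\le\|d^{k-1}\|^2, \tag{5.2}$$

the latter being equivalent to $\langle d^k,d^k-d^{k-1}\rangle\le0$.

*Step 1: $\|s^\nu\|=o(\sqrt\nu)$.* Let $m^\nu$ be the average of $\hat z^0,\dots,\hat z^{\nu-1}$. Sum (5.1), using convexity and

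$$2\langle d^k,s^{k+1}-\bar z\rangle\ge\|s^{k+1}-\bar z\|^2-\|s^k-\bar z\|^2,$$

to obtain

$$\|s^\nu-\bar z\|^2+2\nu\,\mathcal H(m^\nu)\le\|s^0-\bar z\|^2+2\nu\mu.$$

As $\mathcal H\ge0$, this gives $\|s^\nu\|=O(\sqrt\nu)$, so $P_{\widetilde{\mathcal M}}m^\nu=(u^\nu-u^0)/\nu\to0$. It also gives $\limsup\mathcal H(m^\nu)\le\mu$. By $(*)$, $\mathcal H(m^\nu)\to\mu$, and the same inequality now yields the claim.

*Step 2: $e_\nu=\sqrt\nu\,\|d^\nu\|$ is bounded.* Set

$$L_k=\mathcal H(\hat z^k)+\langle u^{k+1},b^k\rangle,\qquad Q_k=L_k+2\langle a^k,z^{k+1}\rangle.$$

The subgradient inequality at $\hat z^{k-1}$, tested at $\hat z^k$, says that

$$L_k-L_{k-1}\ge\|b^k\|^2-\langle a^{k-1},a^k\rangle.$$

Adding the identity

$$2\langle a^k,z^{k+1}\rangle-2\langle a^{k-1},z^k\rangle=\|a^k\|^2+\langle a^{k-1},a^k\rangle+\langle a^k-a^{k-1},z^k+z^{k+1}\rangle$$

we get

$$\|d^k\|^2\le Q_k-Q_{k-1}+\|d^k-d^{k-1}\|\,\big(\|z^k\|+\|z^{k+1}\|\big). \tag{5.3}$$

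Let $\varepsilon_\nu=\nu^{-1/2}\max_{\nu\le k\le2\nu}(\|s^{k+1}\|+\|\bar z\|)$, which tends to $0$ by Step 1. For $\nu\le k\le2\nu$, inequalities (5.1), (5.2) and (3.5) give

$$0\le\mathcal H(\hat z^k)\le\mu+\varepsilon_\nu e_\nu,\qquad |Q_k|\le\mu+4\varepsilon_\nu e_\nu,\qquad c\|z^{k+1}\|\le\mu+\varepsilon_\nu e_\nu+\|d^0\|.$$

So $|Q_k|$ and $\|z^{k+1}\|$ are at most $\beta(1+\varepsilon_\nu e_\nu)$, with $\beta>0$ independent of $\nu$. Also $\sum_{k=\nu+1}^{2\nu}\|d^k-d^{k-1}\|\le e_\nu$, by (5.2) and the Cauchy–Schwarz inequality. Summing (5.3) over $\nu<k\le2\nu$, where $\|d^k\|\ge\|d^{2\nu}\|$, we find

$$e_{2\nu}^2\le4\beta(1+\varepsilon_\nu e_\nu)(1+e_\nu).$$

Once $16\beta\varepsilon_\nu\le1$, the right side is at most $\max\{1,16\beta,e_\nu\}^2$. Hence $e_\nu$ is bounded along the powers of $2$. It is then bounded for all $\nu$, since $e_k\le\sqrt2\,e_\nu$ for $\nu\le k\le2\nu$.

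*Step 3.* By Steps 1 and 2, $d^\nu\to0$ and $\langle d^\nu,s^{\nu+1}-\bar z\rangle\to0$. In view of (5.1), statement $(*)$ applies to $\hat z^\nu$. Since $z^{\nu+1}-\hat z^\nu\to0$, the first assertion follows. Under (A4), $\lambda$ is positive throughout the compact set $S$, and Theorem 1(c) gives the rest. □

In particular, if (A1)–(A4) hold and (2.1) has a unique solution, the policies $y^\nu/\lambda^\nu$ converge to it, as happens in Example 2. When there are several solutions and no multiplier, we make no claim that a single one is selected.

## References

1. Bauschke, H.H., Moursi, W.M.: On the behavior of the Douglas–Rachford algorithm for minimizing a convex function subject to a linear constraint. SIAM J. Optim. **30**, 2559–2576 (2020). arXiv:1908.05406
2. Combettes, P.L.: Perspective functions: properties, constructions, and examples. Set-Valued Var. Anal. **26**, 247–264 (2018). arXiv:1610.01552
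3. Mafusalov, A., Uryasev, S.: Buffered probability of exceedance: mathematical properties and optimization. SIAM J. Optim. **28**, 1077–1103 (2018)
4. Norton, M., Uryasev, S.: Maximization of AUC and buffered AUC in binary classification. Math. Program. (2018). https://doi.org/10.1007/s10107-018-1312-2
5. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
6. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
7. Rockafellar, R.T.: Solving stochastic programming problems with risk measures by progressive hedging. Set-Valued Var. Anal. **26**, 759–768 (2018)
8. Rockafellar, R.T., Royset, J.O.: On buffered failure probability in design and optimization of structures. Reliab. Eng. Syst. Saf. **95**, 499–510 (2010)
9. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**, 1443–1471 (2002)
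10. Rockafellar, R.T., Uryasev, S.: Minimizing buffered probability of exceedance by progressive hedging. Math. Program. **181**, 453–472 (2020)
11. Rockafellar, R.T., Wets, R.J.-B.: Scenarios and policy aggregation in optimization under uncertainty. Math. Oper. Res. **16**, 119–147 (1991)
12. Ryu, E.K., Liu, Y., Yin, W.: Douglas–Rachford splitting and ADMM for pathological convex optimization. Comput. Optim. Appl. **74**, 747–778 (2019). arXiv:1801.06618
13. Spingarn, J.E.: Partial inverse of a monotone operator. Appl. Math. Optim. **10**, 247–265 (1983)
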